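# Optimal N-output Mechanisms for Numerical Data under Local Differential Privacy: The Low-Privacy Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Differential Privacy (LDP) lets a server estimate a mean from randomized reports. We study the smallest worst-case noise variance $V_N(\epsilon)$ of an unbiased $\epsilon$-LDP mechanism on $[-1,1]$ with at most $N$ outputs. Baek and Chung minimized this variance within a prescribed symmetric family. We remove that restriction.

First, we give $V_N(\epsilon)$ and an optimal mechanism in closed form for every $N\ge3$ whenever $e^\epsilon\ge1+8(N-1)^3$. Second, we prove that $V_N(\epsilon)=(1+o(1))\,e^{-2\epsilon/3}\Lambda\big((N-1)e^{-\epsilon/3}\big)$ as $\epsilon\to\infty$, uniformly over all $N\ge3$, with an explicit variational formula for $\Lambda$. The key step shows that mixtures of equally spaced grids are optimal for unbiased rounding with bounded probabilities.

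## 1 Introduction

Devices routinely report numerical measurements that their owners regard as sensitive. Under LDP [9], each client randomizes its value before sending it, and the server averages the reports. If the reports are unbiased, the error of the average is determined by their noise variance. The communication cost is determined by the number $N$ of possible reports.

The best-known mechanisms use two outputs [6], three outputs [13], or a continuum [11]. Baek and Chung [2] treat arbitrary $N$. Their main theorems optimize the output values after fixing a symmetric output space and the form of the probabilities. The problem over all $N$-output mechanisms is non-convex, and later work approaches it numerically [3].

In this work, we solve the unrestricted problem in the low-privacy regime. We contribute the following:

- **An exact optimum.** For $e^\epsilon\ge1+8(N-1)^3$, we give a closed-form mechanism that is optimal among all mechanisms with at most $N$ outputs (Theorem 1). For $N\ge4$, it strictly improves on the analytical solution of [2].
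- **Optimal rounding grids.** We determine the sharp trade-off between the number of outputs and the background probability that privacy forces on them (Theorem 2).
- **Sharp asymptotics for every output size.** As $\epsilon\to\infty$, we determine $V_N(\epsilon)$ up to a factor $1+o(1)$ for all $N\ge3$ at once (Theorem 3).

## 2 Related Work

We review the results closest to ours and the ideas that we borrow.

### 2.1 LDP for categorical data

Randomized response [12] gives the true category a higher probability than the others. Kairouz, Oh, and Viswanath [8] proved that, for a broad class of utilities, each output needs only two probability levels, with ratio $e^\epsilon$. Balle et al. [4] split a randomizer into an input-independent part, the *privacy blanket*, and a remainder. Proposition 1 applies their decomposition.

### 2.2 LDP for numerical data

The Piecewise Mechanism [11] raises the output density on a moving interval. Our window rounding is a discrete version of that idea. Chaudhuri, Guo, and Rabbat [5] optimize finite-output unbiased mechanisms numerically.

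Baek and Chung [2] equalize the local maxima of the variance, which gives the recurrence $a_j=(4t-2)a_{j+1}-a_{j+2}$ for the outputs. The outputs in Theorem 1 satisfy their recurrence with a different $t$. What is new is the choice of probabilities and the lower bound against all mechanisms.

For unlimited output spaces, Baek, Kim, and Chung [3] compute certified bounds by convex duality. Park, Yoon, and Lee [10] find the exact optimum for $\epsilon\le0.712$. Both use quadratic test functions, as does our Proposition 2, but their lower bounds do not depend on $N$. Exact optimality has also been studied for inputs on a sphere [1], including communication limits with shared randomness [7].

## 3 Preliminaries

### 3.1 Local Differential Privacy

A mechanism has a finite output space $\Omega=\{a_i\}\subset\mathbb R$. On input $x\in[-1,1]$, it reports $Y=a_i$ with probability $p_i(x)$. There is no shared randomness.

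**Definition 1.** The mechanism is $\epsilon$-LDP if $p_i(x)\le e^\epsilon p_i(x')$ for all $i,x,x'$.

### 3.2 Mean estimation under LDP

The mechanism is *unbiased* if $\mathbb E[Y|x]=x$ for all $x$. Its *noise variance* is $\operatorname{Var}[Y|x]$. Throughout, $\eta=1/(e^\epsilon-1)$ and $u_+=\max\{u,0\}$.

## 4 Optimal N-output Mechanisms

We first rewrite the design problem as a rounding problem. We then give an analytical solution and an asymptotic solution, and compare them with [2].

### 4.1 Problem definition

We want to determine
$$V_N(\epsilon)=\inf\ \sup_{x\in[-1,1]}\operatorname{Var}[Y|x],$$
where the infimum is over all unbiased $\epsilon$-LDP mechanisms with $|\Omega|\le N$.

### 4.2 Problem formulation

A *grid* is a family of points $b_i\in\mathbb R$ with *capacities* $w_i\ge0$. A *rounding* of $x$ is a probability distribution $Q(x)$ on these points that has mean $x$ and satisfies $Q_i(x)\le w_i$. We write $\sigma^2(x)$ for its variance. For a finite grid, put
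$$L=\sum_iw_i,\qquad c=\frac1L\sum_iw_ib_i,\qquad B=\sum_iw_i(b_i-c)^2.$$

**Proposition 1.** *Given a finite grid and a rounding of each $x\in[-1,1]$, the mechanism*
$$a_i=c+(1+\eta L)(b_i-c),\qquad p_i(x)=\frac{\eta w_i+Q_i(x)}{1+\eta L}$$
*is unbiased and $\epsilon$-LDP, and*
$$\operatorname{Var}[Y|x]=(1+\eta L)\big(\sigma^2(x)+\eta B\big)+\eta L(x-c)^2.\tag{1}$$
*Every unbiased $\epsilon$-LDP mechanism with finitely many outputs has this form.*

*Proof.* See Appendix A.1. ∎

In particular,
$$S(x)\le\operatorname{Var}[Y|x]\le(1+\eta L)S(x),\qquad S(x):=\sigma^2(x)+\eta\sum_iw_i(b_i-x)^2.\tag{2}$$

**Window rounding.** Place intervals of lengths $w_i$ end to end, in increasing order of $b_i$. Slide a window of length one over them, and let $Q_i$ be its overlap with the $i$-th interval. The mean of $Q$ varies continuously, and we stop when it equals $x$.

**Proposition 2.** *For every rounding of $x$ and all $l\le r$,*
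$$(x-l)(r-x)-\sigma^2(x)\le K(l,r):=\sum_iw_i\big((b_i-l)(r-b_i)\big)_+.\tag{3}$$
*Window rounding gives equality when $l$ and $r$ are the extreme points that it uses.*

*Proof.* See Appendix A.2. ∎

### 4.3 Analytical solution

The analytical mechanism of [2] gives every nonzero output capacity one. Its rounding variance therefore vanishes at these grid points, which does nothing for the worst case. Lowering the interior capacities to about $3/4$ uses this slack to reduce the background noise.

**Theorem 1.** *Let $N\ge3$, $n=N-1$, and $e^\epsilon\ge1+8n^3$. Define $\varphi\in(0,\pi/2)$ and a grid indexed by $0\le i\le n$ by*
$$\tan^2\varphi=\frac{3N+2}{4e^\epsilon+N-6},\qquad b_i=\frac{\sin((2i-n)\varphi)}{\sin n\varphi},$$
$$w_0=w_n=1,\qquad w_i=1-\tfrac14\sec^2\varphi\quad(0<i<n).$$
*Window rounding on this grid gives an optimal mechanism, and*
$$V_N(\epsilon)=\frac{\tan^2\varphi}{\sin^2n\varphi}+\eta\sec^2\varphi\sum_{i=0}^nw_ib_i^2.\tag{4}$$
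*Every optimal mechanism has these capacities.*

*Proof.* See Appendix A.3. ∎

### 4.4 Asymptotic solution

When more outputs are available, the window should cover more of them. For integers $k\ge1$, define
$$h_k=\sqrt{\frac3{k^2+k+1}},\qquad \omega_k=\frac12\Big(\frac1k+\frac1{k+1}\Big),\qquad \rho_k=\frac{\omega_k}{h_k}.$$
The *$k$-th lattice* is $h_k\mathbb Z$ with capacity $\omega_k$ at each point. Its capacity per unit length, $\rho_k$, decreases from $3/4$ to $1/\sqrt3$.

Define $\alpha_k,\beta_k$ by $\alpha_k\omega_j+\beta_k=h_j$ for $j=k,k+1$. Also set $(\alpha_0,\beta_0)=(0,1)$ and $(\alpha_\infty,\beta_\infty)=(\sqrt3,0)$.

**Theorem 2.**

1. *Window rounding on the $k$-th lattice has $\sigma^2(x)\le1/4$ for all $x\in\mathbb R$.*
2. *Suppose a finite grid has a rounding with $\sigma^2(x)\le1/4$ for every $x$ in a closed interval $I$. If $I$ contains $n_I$ grid points of total capacity $L_I$, then*
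$$\alpha_k(L_I+9)+\beta_k(n_I+9)\ge|I|\qquad\text{for all }k\in\{0,1,2,\dots,\infty\}.$$

*Proof.* See Appendix A.4. ∎

Thus, up to boundary terms, the least capacity for a given number of points is obtained by dividing $I$ between two consecutive lattices.

The admissible rounding variance depends on $x$, so the best lattice does too. For $\nu\in(0,\infty]$, define
$$\Lambda(\nu)=\inf\ \frac1{\sin^2\Phi}\Big(s^2+\frac1s\int_0^\Phi\rho_{k(u)}\sin^2u\,du\Big).\tag{5}$$
The infimum is over $s>0$, $\Phi\in(0,\pi/2]$, and nondecreasing functions $k:[0,\Phi)\to\{1,2,\dots\}$ such that
$$\int_0^\Phi\rho_{k(u)}\,du\le s^3,\qquad\int_0^\Phi\frac{du}{h_{k(u)}}\le\nu s.\tag{6}$$

**Theorem 3.** *As $\epsilon\to\infty$,*
$$\sup_{N\ge3}\left|\frac{V_N(\epsilon)}{e^{-2\epsilon/3}\,\Lambda\big((N-1)e^{-\epsilon/3}\big)}-1\right|\longrightarrow0.$$

*Proof.* See Appendix A.6. ∎

The proof is constructive. Near $x=\pm\sin u/\sin\Phi$, the mechanism uses a scaled copy of lattice $k(u)$.

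### 4.5 Analysis

**Selecting N.** Letting $k\to\infty$ in (5) gives
$$\Lambda(\infty)=\min_\Phi\Big(\frac{\Phi^2}3\Big)^{1/3}\,\frac{\frac32-\frac{\sin2\Phi}{4\Phi}}{\sin^2\Phi}\approx1.222.$$
Taking $\Phi=1.15$ and the constant functions $k=1,2,3$ gives $\Lambda(1.21)\le1.46$, $\Lambda(1.95)\le1.31$, and $\Lambda(2.70)\le1.27$.

**Worst-case noise variance.** For $N\ge4$, the analytical mechanism of [2] has an interior point of capacity one. It is therefore strictly suboptimal throughout the range of Theorem 1.

For that family, the case $k=0$ of Theorem 2 gives $L_I+10\ge|I|$. The lower bound in Appendix A.6 for $\nu=\infty$ then holds with $1$ in place of $1/\sqrt3$. Hence, however $N$ is chosen, its worst-case variance is at least
$$\big(3^{1/3}\Lambda(\infty)-o(1)\big)e^{-2\epsilon/3}\approx1.76\,e^{-2\epsilon/3}.$$

## 5 Conclusion

We found the optimal $N$-output mechanism exactly for $e^\epsilon\ge1+8(N-1)^3$, and asymptotically for every output size as $\epsilon\to\infty$. Neither lower bound assumes symmetry or any form of the probabilities. We have not optimized the constant $8$, and the exact value of $V_N(\epsilon)$ at smaller budgets remains open.

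## A Deferred Proofs

Auxiliary notation is local to each proof.

### A.1 Proof for Proposition 1

The numerator of $p_i(x)$ lies in $[\eta w_i,e^\epsilon\eta w_i]$, which gives privacy. Since $\sum_iw_i(b_i-c)=0$, we have $\mathbb E[Y-c|x]=x-c$ and
$$\mathbb E[(Y-c)^2|x]=(1+\eta L)\big(\eta B+\sigma^2(x)+(x-c)^2\big).$$
This gives (1).

Conversely, put $m_i=\inf_xp_i(x)$ and $t=1-\sum_im_i$. Then $t>0$, because the output distribution depends on $x$. Set
$$w_i=\frac{m_i}{\eta t},\qquad Q_i(x)=\frac{p_i(x)-m_i}t,\qquad b_i=ta_i+\sum_jm_ja_j.$$
Privacy gives $Q_i(x)\le w_i$, and unbiasedness gives $\sum_iQ_i(x)b_i=x$. Finally, $1+\eta L=1/t$ and $b_i-c=t(a_i-c)$, so this grid reproduces the mechanism. ∎

### A.2 Proof for Proposition 2

The left side of (3) equals $\sum_iQ_i(x)(b_i-l)(r-b_i)$, and $0\le Q_i(x)\le w_i$. Window rounding has $Q_i=w_i$ strictly between its extreme points and $Q_i=0$ outside them. ∎

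### A.3 Proof for Theorem 1

Write $\varphi^*$, $w_i^*$, $L^*$ for the angle, capacities, and total capacity in the theorem. Write $V^*$ for the right side of (4). The definitions give $\tan^2\varphi^*=\eta L^*$, $L^*\le11n/8$, and $\eta\le1/(8n^3)$. Hence
$$n^2\tan^2\varphi^*\le\tfrac{11}{64},\qquad n\varphi^*<0.415,\qquad\sec^2\varphi^*<1.043.$$
For $0<u\le0.415$, we have $u/\sin u\le1.03$ and $u\cot u\ge1-0.34u^2\ge0.94$. In particular, $n^2V^*<1.3$.

We use two identities. Let $l=A\sin(\theta-\delta)$ and $r=A\sin(\theta+\delta)$, with $A>0$, $\delta\ge0$, and $|\theta|+\delta\le\pi/2$. Then
$$(x-l)(r-x)=(A^2-x^2)\sin^2\delta-(x\cos\delta-A\sin\theta)^2,\tag{7}$$
$$\max_x\big\{(x-l)(r-x)-(A^2-x^2)\sin^2\varphi\big\}=A^2\,\frac{\sin^2\delta-\sin^2\varphi}{\cos^2\varphi}\cos(\theta-\varphi)\cos(\theta+\varphi).\tag{8}$$
The maximizer in (8) is $A\sin\theta\cos\delta/\cos^2\varphi$. If $\delta>\varphi$, it lies in $(-A,A)$ and the maximum is positive, so it lies in $(l,r)$.

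**Achievability.** Take $\varphi=\varphi^*$ and $A=1/\sin n\varphi$. The window's mean ranges over $[-1,1]$. Since all capacities exceed $1/2$, the window uses at most three points.

For two points, $\delta=\varphi$. For three points, $\delta=2\varphi$. In both cases the right side of (8) equals $K(l,r)$. Proposition 2 therefore gives
$$\sigma^2(x)\le(A^2-x^2)\sin^2\varphi,\tag{9}$$
which also holds when the window uses one point. Substituting (9) and $c=0$ into (1) bounds the variance by $V^*$.

**Setting up the converse.** Take any admissible mechanism, in the form of Proposition 1, with worst-case variance $V$. Order its points as $b_0\le\dots\le b_n$, repeating the last point with capacity zero if necessary.

Translate the origin to the point of $[-1,1]$ nearest to $c$. Let $z_i$ be the point of the input interval nearest to $b_i$. The input interval is then $[z_0,z_n]\ni0$, and $B\ge\sum_iw_iz_i^2$. With $\varphi=\min\{\varphi^*,\arctan\sqrt{\eta L}\}$, (1) implies
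$$V\ge\sec^2\varphi\,\big(\sigma^2(x)+\eta B\big)+x^2\tan^2\varphi.\tag{10}$$
Define $A>0$ by $V=\sec^2\varphi\,(A^2\sin^2\varphi+\eta B)$. Then (9) holds on $[z_0,z_n]$, so we can write $z_i=A\sin\theta_i$ with $|\theta_i|\le\pi/2$. Put
$$\delta_i=\tfrac12(\theta_i-\theta_{i-1})=(1-d_i)\varphi,\qquad\Delta=\sum_{i=1}^nd_i.$$
Since $K(z_{i-1},z_i)=0$, (3), (8), and (9) force $\delta_i\le\varphi$. Thus $d_i\in[0,1]$ and $|\theta_i|\le2n\varphi<0.83$. Since $z_n-z_0=2$,
$$A\ge1/\sin((n-\Delta)\varphi).\tag{11}$$

**Interior capacities.** Let $0<i<n$ and $d=d_i+d_{i+1}$. We claim that $w_i\ge w_i^*-d$. This is trivial if $d\ge1$.

Otherwise, $b_i=z_i$ is the only point in $(z_{i-1},z_{i+1})$. Apply (3), (8), and (9) to this interval, which has $\delta=(2-d)\varphi>\varphi$. We obtain
$$w_i\ge\frac{\sin^2\delta-\sin^2\varphi}{4\cos^2\varphi\,\sin\delta_i\sin\delta_{i+1}}\cdot\frac{\cos(\theta-\varphi)\cos(\theta+\varphi)}{\cos(\theta-\delta_{i+1})\cos(\theta+\delta_i)}.$$
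We have $\sin\delta_i\sin\delta_{i+1}\le\sin^2(\delta/2)$ and $\sin\varphi/\sin(\delta/2)\le2/(2-d)$. So the first factor is at least
$$1-\frac{\sec^2\varphi}{(2-d)^2}\ge1-\frac{1+3d}4\sec^2\varphi\ge w_i^*-0.79d.$$
The second factor is at least $1-d\varphi\tan0.83\ge1-0.23d$. The claim follows.

**End capacities.** We claim that $w_n\ge1-2d_n$. Assume $d_n<1$ and let $l=z_{n-1}$. All points other than $b_n$ are at most $l$, so rounding the input $z_n$ requires $w_n\ge(z_n-l)/(b_n-l)$.

By (7), some $x\in(l,z_n)$ satisfies $(x-l)(z_n-x)=(A^2-x^2)\sin^2\delta_n$. By (3) and (9), $(x-l)(b_n-x)\le(A^2-x^2)\sin^2\varphi$. Hence
$$w_n\ge\frac{z_n-x}{b_n-x}\ge\frac{\sin^2\delta_n}{\sin^2\varphi}\ge(1-d_n)^2.$$
Likewise $w_0\ge1-2d_1$. Altogether,
$$\sum_i(w_i^*-w_i)_+\le3\Delta.\tag{12}$$

**Comparison with $V^*$.** Put $R_m=\sin m\varphi/\sin n\varphi$, so that $R_1\ge1/n$. By (11) and concavity of the sine,
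$$A^2\sin^2\varphi\ge R_1^2(1+2\Delta\varphi\cot n\varphi)\ge R_1^2+1.88\Delta/n^3\ge R_1^2+15\eta\Delta.$$
For $m=|n-2i|$, we have $|\theta_{n-i}-\theta_i|/2\ge(m-\Delta)\varphi$, and therefore
$$\tfrac12(z_i^2+z_{n-i}^2)\ge A^2\sin^2\tfrac{\theta_{n-i}-\theta_i}2\ge(R_m-1.03\Delta/n)_+^2.$$
The last expression lies between $R_m^2-2.06\Delta/n$ and $1$. Multiply by $\min\{w_i,w_{n-i}\}$, sum over $i$, and use (12):
$$B\ge\sum_iw_i^*R_{|n-2i|}^2-2.06\Delta L^*/n-6\Delta\ge\sum_iw_i^*R_{|n-2i|}^2-9\Delta.$$
Thus $V\ge W(\varphi)+6\eta\Delta$, where
$$W(\varphi)=\sec^2\varphi\Big(R_1^2+\eta\sum_iw_i^*R_{|n-2i|}^2\Big),\qquad W(\varphi^*)=V^*.$$

On $(0,\varphi^*]$ and for $m\ge1$, we have $(\ln R_m)'\le1/\varphi-n\cot n\varphi\le0.34n^2\varphi$. Hence $(\ln W)'\le2\tan\varphi+0.68n^2\varphi\le1.2n^2\varphi$. By (12),
$$\varphi^{*2}-\varphi^2\le\tan^2\varphi^*-\tan^2\varphi\le3\eta\Delta.$$
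It follows that $W(\varphi)\ge V^*-1.8n^2V^*\eta\Delta$, and so $V\ge V^*+3\eta\Delta\ge V^*$.

If $V=V^*$, then $\Delta=0$ and $w_i\ge w_i^*$ for all $i$. If also $L>L^*$, then (10) holds with $V-\eta^2(L-L^*)B<V^*$ in place of $V$. This is impossible, since the argument used only (10). Hence $w_i=w_i^*$ for all $i$. ∎

### A.4 Proof for Theorem 2

**Part 1.** Since $k<1/\omega_k<k+1$, the window spans $j\in\{k,k+1\}$ gaps. Proposition 2 gives
$$\sigma^2(x)\le h_k^2\Big(\frac{j^2}4-\omega_k\frac{j^3-j}6\Big)=h_k^2\,\frac{k^2+k+1}{12}=\frac14.$$

**Part 2.** We combine instances of (3) with nonnegative weights adapted to the grid. The result is a sum of local costs, controlled by the following lemma.

**Lemma 4.** *Let $1\le k\le\infty$ and $(\alpha,\beta)=(\alpha_k,\beta_k)$. Then $1<\alpha\le\sqrt3$. For $h>0$ and $0<D\le1+\sqrt3$, put*
$$E(D,h)=\beta+\frac{\alpha h}2\Big(\frac1D+\frac1{D+h}\Big)+\frac h6(D^2+Dh+h^2)-\frac{3h}2.$$
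*If $k=\infty$, then $E\ge0$. Otherwise there are $a,b,X>0$, depending only on $k$, such that*
$$\begin{aligned}&\text{(i)}\ \ E+aD-kah\ge0,&&\text{(ii)}\ \ E-b(D-h)+kbh\ge0,\\&\text{(iii)}\ \ E+aD+kbh\ge X,&&\text{(iv)}\ \ E-b(D-h)-kah\ge-X.\end{aligned}$$

*Proof.* See Appendix A.5. ∎

**A periodic grid.** Assume $|I|>0$. Keep the points in $I$, and add nine points $e-4,\dots,e+4$ of capacity one, where $e$ is the left endpoint of $I$. Repeat this grid with period $|I|$, merging coincident points.

An interval $[l,r]$ of length at most $4$ lies in a periodic copy of $I$ or of $[e-4,e+4]$. Applying (3) at its midpoint gives
$$4K(l,r)\ge(r-l)^2-1\qquad(0\le r-l\le4).\tag{13}$$
Let the new grid have $n$ points and capacity $L$ per period. It suffices to show that $\alpha L+\beta n\ge|I|$.

List the points in increasing order as $z_i$, $i\in\mathbb Z$, with gaps $g_i=z_{i+1}-z_i$. By (13), $g_i\le1$, which settles $k=0$. Now let $k\ge1$.

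**A path of intervals.** For $i<j$, put
$$D_0=z_j-z_{i+1},\quad D_1=z_j-z_i,\quad D_2=z_{j+1}-z_{i+1},\quad D_3=z_{j+1}-z_i.$$
Note that $D_1+D_2=D_0+D_3$. Call the pair $(i,j)$ *short* if
$$\frac{D_0D_1D_2D_3}{D_0+D_3}\le\frac{3\alpha}2,$$
and *long* otherwise. The left side vanishes for $j=i+1$, and it increases without bound as $i$ decreases or $j$ increases. A short pair has $D_0^3\le3\alpha$, so $D_0\le\sqrt3$.

Let $J(i)$ be the least $j$ for which $(i,j)$ is long. Then $J$ is nondecreasing and $J(i)\ge i+2$. The intervals $[z_i,z_j]$ with $J(i-1)\le j\le J(i)$ form a periodic path, with two kinds of step:

- If $(i,j)$ is short, the next interval is $[z_i,z_{j+1}]$, and gap $j$ *enters*.
- If $(i,j)$ is long, the next interval is $[z_{i+1},z_j]$, and gap $i$ *leaves*.

Each gap enters once and leaves once. For a step, let $h$ be the length of its gap and $D$ the length of its shorter interval. Then $D$ equals $D_1$ or $D_2$ of a short pair. Hence $0<D\le1+\sqrt3$, and (13) applies to every interval on the path.

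**Nonnegative weights.** Let $F(t)=\alpha/t+t^2/6$. Give each interval $P$ on the path the weight
$$\pi_P=\sum_{P'}\Big(\frac h8+\frac{F(|P'|)-F(|P|)}{4h}\Big),$$
where $P'$ runs over its two neighbors and $h=\big||P'|-|P|\big|$. We check that $\pi_P\ge0$.

- If one neighbor is longer and the other is shorter, this follows from convexity of $F$.
- If both are shorter, then $P=[z_i,z_{j+1}]$ for a short pair $(i,j)$, and $4\pi_P=\frac{\alpha(D_0+D_3)}{D_1D_2D_3}-\frac23D_0\ge0$.
- If both are longer, then $P=[z_{i+1},z_j]$ for a long pair $(i,j)$, and $4\pi_P=\frac23D_3-\frac{\alpha(D_0+D_3)}{D_0D_1D_2}>0$.

For a function $f$ on the path, regrouping terms gives
$$\sum_P\pi_Pf(P)=\sum_{\text{steps}}\Big(\frac h8(f_-+f_+)-(f_+-f_-)\frac{F(D+h)-F(D)}{4h}\Big).\tag{14}$$
Here $f_-$ and $f_+$ are the values on the shorter and longer interval of the step. The identity holds over the whole path if $f$ has finite support, and over one period if $f$ is periodic.

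Fix a grid point $z$ and take $f([l,r])=4(uv)_+$, where $u=z-l$ and $v=r-z$. Only steps between intervals containing $z$ contribute to (14). These intervals form a run that starts with $v=0$ and ends with $u=0$. Each step changes only one of $u,v$, and substitution shows that its contribution is the increment of
$$\frac{uv(v-u)}3+\frac{\alpha v}{u+v}.$$
The sum therefore telescopes to $\alpha$, for every $z$.

Now multiply (13) by $\pi_P$, sum over a period, and use (14) with $f(P)=|P|^2-1$:
$$\alpha L\ge\sum_P\pi_P(|P|^2-1)=\frac12\sum_{\text{steps}}\big(E(D,h)-\beta+h\big).$$
A period has $2n$ steps, and their gaps sum to $2|I|$. Hence
$$2(\alpha L+\beta n-|I|)\ge\sum_{\text{steps}}E(D,h).\tag{15}$$
This settles $k=\infty$.

**Summing the costs.** For finite $k$, individual costs can be negative. Put $t_0=X/(a+b)$ and
$$\chi(t)=\max\{a(t-t_0),\,-b(t-t_0)\},\qquad\psi(D,h)=\min\{a(D-t_0),\,-b(D-h-t_0)\}.$$
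The four inequalities of Lemma 4 say exactly that $E(D,h)\ge\chi(kh)-\psi(D,h)$.

Match the step where gap $i$ leaves with the step where gap $j=i+k+1$ enters. Put $C_i=z_j-z_{i+1}=g_{i+1}+\dots+g_{i+k}$. The leaving step ends at $[z_{i+1},z_{J(i)}]$. The entering step starts at $[z_{i'},z_j]$, where $(i',j)$ is short and $(i'-1,j)$ is long. There are two cases.

- If $(i,j)$ is long, then $J(i)\le j$ and $i'\ge i+1$. Both steps have $D\le C_i$.
- If $(i,j)$ is short, then $J(i)\ge j+1$ and $i'\le i$. The two values of $D$ are at least $C_i+g_j$ and $C_i+g_i$, so the two values of $D-h$ sum to at least $2C_i$.

In either case, the two values of $\psi$ sum to at most $2\chi(C_i)$. By convexity of $\chi$ and periodicity,
$$\sum_{\text{steps}}\psi(D,h)\le2\sum_i\chi(C_i)\le2\sum_i\chi(kg_i)=\sum_{\text{steps}}\chi(kh).$$
The right side of (15) is therefore nonnegative. ∎

### A.5 Proof for Lemma 4

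**Reduction to one variable.** Put $y=D/h$ and
$$H=\sqrt{\frac3{y^2+y+1}}\in(0,\sqrt3),\qquad U=(y+\tfrac12)H=\sqrt{3-\tfrac34H^2},$$
$$\omega(H)=\frac12\Big(\frac1y+\frac1{y+1}\Big)=\frac{HU}{3-H^2}.$$
We have $\sqrt3\,\omega(H)=\sum_{m\ge0}c_mH^{2m+1}$, where $3^mc_m$ is the $m$-th partial sum of the binomial series for $(1-3/4)^{1/2}$. Thus
$$c_0=1,\qquad c_1=\tfrac5{24},\qquad\tfrac12\le3^mc_m\le\tfrac58\quad(m\ge1).\tag{16}$$
So $\omega$ is strictly convex, and $\alpha_k$ increases from $\alpha_1>1$ to $\sqrt3$.

Let $G(H)=\alpha\omega(H)+\beta-H$. Then
$$E=G(H)+\frac{(h-H)^2(h+2H)}{2H^2}\ge G(H)+\frac{(h-H)^2}H.\tag{17}$$
If $k=\infty$, then $G\ge0$ by (16), and we are done.

Otherwise, put $p=h_{k+1}$, $q=h_k$, and $\Delta=q-p$. The convex function $G$ vanishes at $p$ and $q$. At $y=j$, the quantity $-H\,dy/dH$ equals $r_j:=2(j^2+j+1)/(2j+1)$. Define
$$a=G'(q)/r_k,\qquad b=-G'(p)/r_{k+1},\qquad s=a+b.$$
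In divided-difference notation, $r_ka=\Delta\,G[p,q,q]$ and $r_{k+1}b=\Delta\,G[p,p,q]$. Since $G''$ is positive and increasing, $0<b\le a$.

The left sides of (i)–(iv) are $E+h\ell_i$, where
$$\ell_1=a(y-k),\quad\ell_2=b(k+1-y),\quad\ell_3=ay+kb,\quad\ell_4=-b(y-1)-ka.$$
Completing the square in (17) gives
$$E+h\ell_i\ge f_i(H):=G(H)+H(\ell_i-\ell_i^2/4).$$
Define
$$\kappa_3=\tfrac12f_3''(p),\quad m_3=f_3(p)-\frac{f_3'(p)^2}{4\kappa_3},\qquad\kappa_4=f_4[p,q,q],\quad m_4=f_4(q)-\frac{f_4'(q)^2}{4\kappa_4},$$
and set $X=-m_4$. We verify below that
$$ka\le0.15,\quad2b\le p,\quad\beta\ge3.05b,\quad f_3'(p)<0,\quad\kappa_3,\kappa_4>0,\quad X\le m_3\le\beta.\tag{18}$$
Note that $X\ge-f_4(q)\ge kaq\ge2kab$ under (18).

**The inequalities, assuming (18).** Write $\ell_i=\tau(y+\frac12)+\tau'$, so that $|\tau|\le0.15$ and $|\tau'|\le0.375$. Up to a linear function of $H$,
$$f_i=\alpha\omega+\tau(1-\tau'/2)U-\frac{3\tau^2}{4H}.\tag{19}$$
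By (16), $\omega'''\ge0.72+1.92H^2\ge2.3H$. Also $|U'''|=81H/(16U^5)\le10.4H$ and $|\tau(1-\tau'/2)|\le0.18$. Hence $f_i'''>0$, which has two consequences for $u\le v$:

- **(A)** For all $H\ge u$, $\ f_i(H)\ge f_i(v)+f_i'(v)(H-v)+f_i[u,v,v](H-v)^2$.
- **(B)** If $f_i'(v)\le0$, the minimum of $f_i$ on $[u,v]$ is attained at an endpoint, because $f_i'$ is convex.

Put $H_0=3b/4<p$. For $H\le H_0$,
$$G(H)\ge\beta-(1-1/\sqrt3)H_0\ge(1+\sqrt3)b.\tag{20}$$

(i) We have $f_1(q)=f_1'(q)=0$ and $f_1(p)=p(a-a^2/4)>0$. So (A) covers $H\ge p$. For $H\le p$, both $G$ and $\ell_1$ are nonnegative, and (17) suffices.

(ii) For $H\le H_0$, use (17), (20), and $D\le1+\sqrt3$. Since $yH\le\sqrt3$,
$$f_2(H_0)\ge G(H_0)-\sqrt3b-\frac{3b^2}{4H_0}\ge0.$$
As $f_2(p)=f_2'(p)=0$, (A) covers $H\ge H_0$.

(iii) For $H\ge p$, (A) gives $f_3\ge m_3\ge X$. Let $H_1<p$ be the point where $\ell_3=2$. For $H\le H_1$, (17) gives $E+h\ell_3\ge G+H\ge\beta\ge X$. Also $f_3(H_1)=G(H_1)+H_1\ge X$, so (B) covers $[H_1,p]$.

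(iv) For $H\ge p$, (A) gives $f_4\ge m_4=-X$. For $H\le H_0$, (17) and (20) give
$$E+h\ell_4\ge\frac{(h-H)^2}H-kah\ge-kaH\Big(1+\frac{ka}4\Big)\ge-2kab\ge-X.$$
At $H_0$ we have $0\le-H_0\ell_4\le\sqrt3b+kaH_0$, so (20) also gives $f_4(H_0)\ge-2kab\ge-X$. Finally, $r_{k+1}b=1-\alpha\omega'(p)<1$, and hence
$$f_4'(p)=-ks\big(1+ks/4-r_{k+1}b/2\big)<0.$$
So (B) covers $[H_0,p]$.

**Verification of (18) for $k\le4$.** Put $\xi=(k+1)s-b$ and $\zeta=ks-b$. For every $k$,
$$\begin{aligned}f_3(p)&=p(\xi-\xi^2/4),&f_3'(p)&=-r_{k+1}(s-a\xi/2)+\xi-\xi^2/4,\\f_4(q)&=-q(\zeta+\zeta^2/4),&f_4'(q)&=r_k(s+b\zeta/2)-\zeta-\zeta^2/4,\end{aligned}\tag{21}$$
and $f_4(p)=-p(ks+k^2s^2/4)$. Evaluating these closed forms and (19) gives the following rounded values. Each inequality in (18) holds with a margin well above the rounding error.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $p$ | 0.65465 | 0.48038 | 0.37796 | 0.31109 |
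| $\alpha$ | 1.03604 | 1.39415 | 1.53630 | 1.60510 |
| $\beta$ | 0.22297 | 0.07376 | 0.03230 | 0.01682 |
| $a$ | 0.14752 | 0.02737 | 0.00838 | 0.003357 |
| $b$ | 0.07140 | 0.01731 | 0.00597 | 0.002564 |
| $f_3(p)$ | 0.21792 | 0.05443 | 0.01919 | 0.008355 |
| $f_3'(p)$ | −0.2044 | −0.0467 | −0.0152 | −0.00626 |
| $\kappa_3$ | 0.291 | 0.295 | 0.239 | 0.198 |
| $f_4(q)$ | −0.15297 | −0.04801 | −0.01798 | −0.008025 |
| $f_4'(q)$ | 0.2954 | 0.0535 | 0.0163 | 0.00653 |
| $\kappa_4$ | 0.871 | 0.443 | 0.305 | 0.235 |
| $m_3$ | 0.1820 | 0.0526 | 0.01895 | 0.00831 |
| $X$ | 0.1780 | 0.0496 | 0.01820 | 0.00807 |

**Verification of (18) for $k\ge5$.** Put $Z=k+\frac12\ge5.5$, so that $r_k=Z+3/(4Z)$. Both $q/p$ and $r_{k+1}/r_k$ are at most $1+1/Z\le13/11$. Also $q\le0.312$, $p\le0.265$, $pZ\ge1.45$, and $\Delta\le p/Z$.

On $(0,q]$, (16) gives
$$\tfrac54H\le\sqrt3\,\omega''\le\tfrac54H\,\frac{1+H^2/9}{(1-H^2/3)^3}.$$
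Since $1.6\le\alpha\le\sqrt3$, we get $1.15H\le G''\le1.4H$ there. The divided-difference formulas for $a$ and $b$ now yield
$$s\le\frac{1.4q\Delta}Z\le\frac{0.116}{Z^2},\qquad a\le0.028p^2,\qquad\frac ba\ge\Big(\frac{11}{13}\Big)^2\frac{1.15}{1.4}.$$
Hence $ka\le0.15$, $2b\le p$, and $0.87s\le s/2+b\le s$. Using the cubic term of (16),
$$\beta=pq\,G[0,p,q]\ge0.38p^2q\ge\sqrt3s\ge3.05b.$$
For $i=3,4$, (19) gives $f_i''(p)\ge1.15p-a/2-1.5a^2/p^3\ge1.14p$. Since $f_i'''>0$, we obtain $\kappa_3,\kappa_4\ge0.57p$.

By (21), both $-f_3'(p)$ and $f_4'(q)$ differ from $s/2+b$ by at most $3s/(4Z)+r_{k+1}^2s^2/2\le0.23s$. Thus $f_3'(p)<0$, and
$$\frac{f_3'(p)^2}{4\kappa_3}+\frac{f_4'(q)^2}{4\kappa_4}\le\frac{(1.23s)^2}{1.14p}\le0.40\,s\Delta.$$
Next, $(k+1)p-kq=U(p)-U(q)+\Delta/2\ge\Delta/2$, so $p\xi-q\zeta\ge(s/2+b)\Delta\ge0.87s\Delta$. Moreover,
$$\tfrac14(p\xi^2+q\zeta^2)\le\tfrac{\sqrt3}2Zs^2\le0.38\,s\Delta.$$
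Therefore $m_3-X\ge(0.87-0.38-0.40)s\Delta>0$. Finally, $m_3\le p\xi\le\sqrt3s\le\beta$. This proves (18). ∎

### A.6 Proof for Theorem 3

Put $T=e^{\epsilon/3}$, so that $\eta T^3\to1$. We first show that $T^2V_N(\epsilon)\to\Lambda(\nu)$ along every sequence with $\epsilon\to\infty$ and $(N-1)/T\to\nu\in(0,\infty]$.

**Upper bound.** Take $(s,\Phi,k)$ satisfying (6). Truncating $k$ at a large value and slightly increasing $s$ preserves (6) and changes the objective arbitrarily little. So assume that $k$ is bounded.

Let $R=1/\sin\Phi$, and regard $k$ as an even function of $x=\pm R\sin u$. Given $\delta>0$, choose an even step function $\bar v$ on $[-1,1]$ with
$$s^2(R^2-x^2)<\bar v(x)\le s^2(R^2-x^2)+\delta.$$
Split $[-1,1]$ into finitely many intervals on which $k$ and $\bar v$ are constant. For each interval, scale lattice $k$ by $2\sqrt{\bar v}/T$ and keep its points within $k+1$ spacings of the interval. By Theorem 2, the union of these grids has roundings with $T^2\sigma^2(x)\le\bar v(x)$.

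The number of points, divided by $T$, tends to
$$\int_{-1}^1\frac{dx}{2h_k\sqrt{\bar v}}<\frac1s\int_0^\Phi\frac{du}{h_{k(u)}}\le\nu.$$
So the grid eventually has at most $N$ points. The measures $T^{-1}\sum_iw_i\delta_{b_i}$ converge to the even density $m=\rho_k/(2\sqrt{\bar v})$, which satisfies
$$\int m\le s^2,\qquad\int y^2m(y)\,dy\le\frac{R^2}s\int_0^\Phi\rho_{k(u)}\sin^2u\,du.$$
Hence $T^2S(x)$ is at most the objective in (5) plus $\delta+o(1)$, uniformly in $x$. Since $\eta L\to0$, (2) gives $\limsup T^2V_N(\epsilon)\le\Lambda(\nu)$.

**Lower bound for $\nu<\infty$.** Take admissible mechanisms, along a subsequence, whose worst-case variances satisfy $T^2V\to\lambda<\infty$. Restrict the measures $T^{-1}\sum_iw_i\delta_{b_i}$ and $T^{-1}\sum_i\delta_{b_i}$ to $[-1,1]$. The first has bounded mass, by (2) at $x=\pm1$. Along a further subsequence they converge weakly to measures $M$ and $M'$, and $M'$ has mass at most $\nu$.

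By (2), uniformly on $[-1,1]$,
$$T^2\sigma^2(x)\le v(x)+o(1),\qquad v(x):=\lambda-\int(x-y)^2M(dy).$$
Let $I\subseteq[-1,1]$ be a closed interval and let $\bar v>\max_Iv$. Rescale by $T/(2\sqrt{\bar v})$, apply Theorem 2, and pass to the limit:
$$\alpha_jM(I)+\beta_jM'(I)\ge\frac{|I|}{2\sqrt{\bar v}}\qquad\text{for all }j.$$
Let $m$ and $m'$ be the densities of the absolutely continuous parts of $M$ and $M'$. Lebesgue differentiation gives $\alpha_jm+\beta_jm'\ge1/(2\sqrt v)$ almost everywhere.

Since $t\mapsto t^{-1/2}$ is convex, we may replace $m$, $m'$, and $v$ by their even parts. Put $s^2=\int m$, which is positive by the case $j=\infty$. Then $0\le v(x)\le s^2(R^2-x^2)$, where $R\ge1$ is defined by
$$\lambda=s^2R^2+\int y^2m(y)\,dy.$$
Write $R=1/\sin\Phi$. For $0\le u<\Phi$, set
$$\rho(u)=2sR\cos u\;m(R\sin u),\qquad\iota(u)=2sR\cos u\;m'(R\sin u).$$
Then $\alpha_j\rho+\beta_j\iota\ge1$ almost everywhere for all $j$, and
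$$\int_0^\Phi\rho=s^3,\qquad\int_0^\Phi\iota\le\nu s,\qquad\lambda=R^2\Big(s^2+\frac1s\int_0^\Phi\rho(u)\sin^2u\,du\Big).\tag{22}$$

The case $j=0$ gives $\iota\ge1=1/h_1$. So $\iota(u)=\sum_j\vartheta_j(u)/h_j$ for a probability vector $\vartheta(u)$ supported on two consecutive indices. The inequality for the smaller index gives $\rho(u)\ge\sum_j\vartheta_j(u)\rho_j$.

Let $k$ be the nondecreasing function that takes the value $j$ on a set of measure $\int\vartheta_j$. It satisfies (6). Since $\rho_j$ decreases in $j$ and $\sin^2u$ increases in $u$, rearrangement gives
$$\int_0^\Phi\rho_{k(u)}\sin^2u\,du\le\int_0^\Phi\rho(u)\sin^2u\,du.$$
Hence $\lambda\ge\Lambda(\nu)$.

**Lower bound for $\nu=\infty$.** Repeat the argument with $M$ alone and $j=\infty$. This gives $\rho\ge1/\sqrt3$ and the two equalities in (22). A constant function $k$ then satisfies (6), with $s(\sqrt3\rho_k)^{1/3}$ in place of $s$. Letting $k\to\infty$ gives $\Lambda(\infty)\le\lambda$.

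**Uniformity.** Put $\nu_\epsilon=(N-1)/T$. If $\nu_\epsilon\to0$, Theorem 1 eventually applies and gives $(N-1)^2V_N(\epsilon)\to1$. So along every sequence with $\epsilon\to\infty$ and $\nu_\epsilon\to\nu\in[0,\infty]$,
$$\frac{(N-1)^2V_N(\epsilon)}{1+\nu_\epsilon^2}\longrightarrow\Psi(\nu):=\frac{\nu^2\Lambda(\nu)}{1+\nu^2},$$
where $\Psi(0)=1$ and $\Psi(\infty)=\Lambda(\infty)$.

Because this holds along every such sequence, a diagonal argument shows that $\Psi$ is continuous on $[0,\infty]$. It is also positive, since (6) gives $s^3\ge\Phi/\sqrt3$ and so (5) is bounded away from zero.

If the theorem failed, compactness of $[0,\infty]$ would give a violating sequence along which $\nu_\epsilon$ converges. This contradicts the limit above and the continuity of $\Psi$. ∎
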